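\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Con}{\mathcal C}
\newcommand{\Ev}{\mathsf E}

\begin{document}
\title{The number of bidding stages needed to implement\\ the weighted position value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bidding mechanisms proposed for the position value and its weighted version delete one link per round, so the players must reason through as many rounds as there are links. We determine how much of this length is necessary. We consider finite-horizon mechanisms with observed actions and semialgebraic rules. A stage contains at most $d$ real numbers, or a lottery or vote with at most $d+1$ outcomes. We require exact implementation in pure subgame perfect equilibrium on a set of games with nonempty interior. Let the network be connected, with $n\ge4$ players, $m$ links and $c$ connected subnetworks, and let the weights be positive. For $d\ge n$ and $d\to\infty$, the least number of stages is $(1+o(1))\log c/\log d+O(1)$ if the players move one at a time, and half of that if they may move simultaneously. The mechanisms attaining these bounds work for all component additive games, without monotonicity. If the players move one at a time and name at most one number per move, the weighted position value needs $\Theta(m)$ moves, whereas the Myerson value needs $\Theta(n)$.
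\end{abstract}

\section{Introduction}
A Network game assigns a worth to every pattern of links among a set of players, and an allocation rule divides that worth \cite{JW}. The two main rules both come from the Shapley value \cite{Shapley}. The Myerson value \cite{Myerson,JW} applies it to the players. The position value \cite{Meessen,BOT,Slikker05} applies it to the links and gives half of each link's payoff to each endpoint. Kakoty, Borkotokey, Kumar and Bora \cite{KBKB} replace the halves by shares proportional to the weights of the endpoints, which gives the weighted position value.

\par A planner who does not know the game cannot compute these rules, but she can let informed players bargain. P\'erez-Castrillo and Wettstein \cite{PW} give a bidding mechanism whose equilibrium payoffs are the Shapley value, exactly and not just on average over a random order. Slikker \cite{Slikker07} gives such mechanisms for the Myerson value and the position value, and a weighted version is proposed in \cite{KBKB}. All of them are recursive: after a rejection, a player or a link is removed and the bidding starts again. Agreement is immediate in equilibrium, but the opening bids rest on backward induction through the whole tree. For link based rules, that tree has one round per link.

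\par Is this length a feature of the particular mechanisms, or of the rule itself? The general mechanisms of Moore and Repullo \cite{MR} are short, but they ask a player to report the entire game, which may take exponentially many numbers. The bidding mechanisms use at most $n(n-1)$ numbers per stage. We therefore fix the \emph{width} $d$, which bounds the real numbers announced in a stage and the size of a lottery or vote, and ask for the least number of stages.

\par We answer this for finite-horizon semialgebraic mechanisms with observed actions, under exact implementation in pure subgame perfect equilibrium on any set of games with nonempty interior. Take a connected network with $n\ge4$ players and $c$ connected subnetworks, any positive weights, and $d\ge n$. Put $L=\log_2(d+1)$. Theorem~\ref{thm:main} shows that the least number $k^*$ of stages satisfies
\[
\frac{\log_2c}{2L+1}-2\;\le\;k^*\;\le\;\frac{\log_2c}{2L-2}+4 .
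\]
If the players move one at a time, the leading term doubles. The same bounds hold for the Myerson value, with connected coalitions in place of connected subnetworks. On networks where no player has exactly two links, the link-by-link recursion can thus be shortened by a factor of order $\log n$, and at polynomial width by no more. On dense networks, a link based rule needs much longer bargaining than a player based one.

\par We know of no earlier lower bound on the number of stages needed to implement these values. The dimension of messages in static mechanisms is studied in \cite{MountReiter,RR}. Mount and Reiter \cite{MountReiter02} bound the depth of a computation, without incentives, by counting the variables on which its result depends. Lower bounds on rounds are also known for auctions \cite{Assadi}, where they come from dispersed information. Here every player knows the game, and the bound comes from incentives. Its algebraic tool is the local quantifier elimination of Basu \cite{Basu}. Our mechanisms iterate the Price and Choose procedure of Echenique and N\'u\~nez \cite{EN}, which is close to the division of bids over links in \cite{Slikker07}. They narrow a dispute down to a single worth, as in refereed games \cite{FK}, and then test that worth in the manner of \cite{MR}. Funaki et al.\ \cite{FKNR} obtain the Shapley value in social choice problems from a variant of Price and Choose in which all the players move in turn.

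\begin{example}
Suppose that each of $100$ researchers collaborates with all the others, and that they have any positive weights. The recursive mechanism has width $9900$, and its tree is $4950$ rounds deep. By Theorem~\ref{thm:main}, the shortest mechanism of that width for the weighted position value has between $175$ and $205$ stages. For the Myerson value, $13$ stages suffice.
\end{example}

\par Section 2 sets out the model. Section 3 proves the lower bound, and section 4 gives the two mechanisms. Section 5 combines them and adds a lower bound for finite messages that needs no regularity assumption. Section 6 concludes.

\section{Preliminaries}
Let $N=\{1,\dots,n\}$ with $n\ge4$. Logarithms are to base $2$.
\begin{itemize}
\item \textit{Networks}\\
A network is a set of links $ij$. For a network $h$, let $N(h)$ be the set of players with a link in $h$, let $h_i$ be the set of links of player $i$, and let $C(h)$ be the set of components. Isolated players are not counted as components, so $|C(h)|\le n/2$. We fix a connected network $g$ with $N(g)=N$ and $m=|g|$. Let $\Con$ be the set of its nonempty connected subnetworks, and let $c=|\Con|$. Let $c'$ be the number of coalitions of at least two players that are connected in $g$.

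\item \textit{Network games}\\
A game is a component additive function $v$ on the subnetworks of $g$, that is, $v(h)=\sum_{S\in C(h)}v(S)$. We identify it with the vector $(v(S))_{S\in\Con}\in\R^{\Con}$. A domain $D\subseteq\R^\Con$ is \emph{full} if it has nonempty interior. The Harsanyi dividends of the connected subnetworks are free linear coordinates, so the games with nonnegative dividends form a full domain. Hence so do the monotonic games and the zero monotonic games of \cite{KBKB}.

\item \textit{Linear allocation rules}\\
A linear rule has the form $Y_i(v)=\sum_{S\in\Con}\eta_{i,S}\,v(S)$. It is \emph{efficient} if $\sum_iY_i(v)=v(g)$. We write
\[
K(Y)=\max_{i\in N}\,\bigl|\{S\in\Con:\eta_{i,S}\neq0\}\bigr| .
\]

\item \textit{The weighted position value and the Myerson value}\\
Let $w_i>0$ be weights, and put $w^i_l=w_i/(w_i+w_j)$ for $l=ij$. Since $g$ is fixed, the weights may be degrees or any other positive centralities in $g$. The weighted position value \cite{KBKB} is
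\[
Y^w_i(v)=\sum_{l\in g_i}w_l^i\,\Phi_l(v),
\]
where $\Phi(v)$ is the Shapley value of the game $h\mapsto v(h)$ whose players are the links of $g$. The Myerson value $Y^M(v)$ is the Shapley value of the game $T\mapsto v(g|_T)$ on $N$, where $g|_T$ is the set of links of $g$ inside $T$. Both rules are linear and efficient.

\item \textit{Semialgebraic sets}\\
A set or condition is semialgebraic if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is; it need not be continuous. We use the following standard facts \cite{vdD}.
\begin{itemize}
\item Quantifying over real variables preserves semialgebraicity.
\item Semialgebraic maps do not increase dimension.
\item The boundary of a semialgebraic set has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
\item An infinite semialgebraic set contains a continuous injective arc along which each coordinate is constant or strictly monotone.
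\item The sets in a semialgebraic family of finite sets have bounded size.
\end{itemize}
\end{itemize}

\begin{definition}\label{def:mech}
A \emph{mechanism of width $d\ge1$} is a finite rooted tree whose non-terminal nodes are called \emph{stages}. At each node, $x$ denotes the vector of real numbers announced so far, and the rules are defined for every $x$. All earlier actions are public. A stage is of one of two kinds.
\begin{enumerate}
\item[(a)] In a \emph{bidding stage}, some players, the movers, choose actions simultaneously. An action consists of a label from an arbitrary finite set and a real vector. The dimensions of the movers' vectors add up to at most $d$. Each mover has a nonempty set of feasible actions that depends semialgebraically on $x$. The next node is a semialgebraic function of $x$ and the actions.
\item[(b)] A \emph{finite stage} is a finite game tree of perfect information, possibly with chance moves. It has at most $d+1$ endings, and each leads to its own next node.
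\end{enumerate}
At a terminal node, some subnetwork $h\subseteq g$ operates, and the payoff vector is a semialgebraic function of $x$ and of the worths $v(S)$, $S\in C(h)$. The \emph{length} of the mechanism is the largest number of stages on a path. It is \emph{sequential} if every stage is a bidding stage with one mover.
\end{definition}

\noindent The mechanism may depend on $g$ and $w$. The players know $v$ and maximize expected payoffs. By SPE we mean a subgame perfect equilibrium in pure strategies.

\begin{definition}
A mechanism \emph{implements} $Y$ on $D$ if for every $v\in D$ it has an SPE, and every SPE has expected payoff vector $Y(v)$.
\end{definition}

\begin{remark}
A round of the mechanism in \cite{KBKB} consists of six of our stages: bids, tie-breaking, division of the bids, choice of a link, offers, and responses up to the first rejection. Each round deletes a link or settles a component. With the components treated one after another, the mechanism has width $n(n-1)$ and length at most $6m$.

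We do not use the implementation theorems of \cite{KBKB}, because the net bids printed there need a correction. On the network $\{12,13\}$, with its unanimity game and equal weights, the proposed equilibrium gives net bids $(\frac12,-\frac14,-\frac14)$, whereas the proof requires them to vanish.
\end{remark}

\section{The lower bound}
We show that the weighted position value depends on many worths, and that the equilibrium payoffs of a short mechanism can depend on only a few.

\subsection{The worths that matter}
\begin{lemma}\label{lem:count}
For all positive weights, $2c/n^3\le K(Y^w)\le c$. Likewise, $2c'/n^3\le K(Y^M)\le c'$.
\end{lemma}
\begin{proof}
For $S\in\Con$, let $T_S$ be the set of links of $g\setminus S$ with an endpoint in $N(S)$. Put $s=|S|$, $s'=|T_S|$ and $W_i(h)=\sum_{l\in h_i}w^i_l$. Consider the game with coordinate $1$ at $S$ and $0$ at the other members of $\Con$. It gives $h$ the worth $1$ if $S\subseteq h$ and $h\cap T_S=\emptyset$, and $0$ otherwise.

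Order the links at random. If all of $S$ precedes all of $T_S$, then the last link of $S$ contributes $1$ and the first link of $T_S$ contributes $-1$. All other marginal contributions are zero. Hence the coefficients of $Y^w$ are
\begin{equation}\label{eq:coef}
\eta_{i,S}=\frac{s!\,s'!}{(s+s')!}\left(\frac{W_i(S)}{s}-\frac{W_i(T_S)}{s'}\right),
\end{equation}
where the last fraction is omitted for $S=g$.

Call $S$ \emph{silent} if $\eta_{i,S}=0$ for all $i$. The network $g$ is not silent. If $N(S)\ne N$, some player outside $N(S)$ has a link in $T_S$, and her coefficient is negative. If $N(S)=N$ and $S\neq g$, then $T_S=g\setminus S$, and $S$ is silent exactly when $W_i(S)/s=W_i(g)/m$ for all $i$.

Given a silent $S$, take a link $l\in g\setminus S$ and a player $i$ not on $l$. Then
\[
\frac{W_i(S\cup\{l\})}{s+1}=\frac{W_i(S)}{s+1}<\frac{W_i(g)}{m},
\]
so the connected network $S\cup\{l\}$ is not silent. A network arises in this way from at most $m$ silent ones. Thus at least $c/(m+1)$ members of $\Con$ are not silent, and $K(Y^w)\ge c/(n(m+1))\ge2c/n^3$. The upper bound is immediate.

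The Myerson value involves only the worths $v(g|_T)$ of connected coalitions $T$. The same argument with a random order of the players shows that $v(g|_T)$ has a positive coefficient for each $i\in T$. Hence $c'/n\le K(Y^M)\le c'$.
\end{proof}

\subsection{Local conditions}
We consider conditions on $v\in\R^\Con$ and on finitely many auxiliary real variables.

\begin{definition}
A condition is \emph{$\tau$-local} if it is equivalent to a finite Boolean combination of semialgebraic conditions, each involving at most $\tau$ coordinates of $v$ and any of the auxiliary variables.
\end{definition}

\noindent Boolean operations preserve $\tau$-locality. So does the substitution of semialgebraic functions of auxiliary variables for auxiliary variables. The next lemma is a qualitative form of a theorem of Basu \cite{Basu}. We include a proof, which uses a perturbation to general position as in \cite{BPR}.

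\begin{lemma}\label{lem:local}
If $\varphi(v,z,u)$ is $\tau$-local and $u$ ranges over $\R^r$, then $\exists u\,\varphi$ and $\forall u\,\varphi$ are $(r+1)\tau$-local.
\end{lemma}
\begin{proof}
By negation it suffices to treat $\exists u$, which distributes over disjunctions. We may therefore assume that $\varphi$ is a conjunction of $s\ge1$ inequalities, each of the form $P_j\ge0$ or $P_j>0$, where the polynomial $P_j(v,z,u)$ involves at most $\tau$ coordinates of $v$.

\smallskip\noindent\textbf{Step 1: test points.} For $R>0$, $\theta\in\R^s$ and $I\subseteq\{1,\dots,s\}$, let
\[
X_I=\{u:\ \|u\|\le R,\ \ P_j(v,z,u)\ge\theta_j\text{ for all }j\in I\},\qquad X=X_{\{1,\dots,s\}} .
\]
Let $M_I$ be the set of local lexicographic minima of $X_I$. This semialgebraic set is finite. Otherwise it would contain an arc that is strictly monotone in the lexicographic order, and an interior point of that arc is not a local minimum. Hence $|M_I|\le\nu_0$ for some $\nu_0$ independent of $(v,z,R,\theta)$.

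Let $\psi(v,z,R,\theta)$ be the condition
\[
\bigvee_{|I|\le r}\ \bigvee_{\nu\le\nu_0}\ \bigwedge_{j\le s}\ \bigl[\,M_I\text{ has a $\nu$-th point in lexicographic order, and }P_j\ge\theta_j\text{ at that point}\,\bigr].
\]
Each bracket is semialgebraic and refers to at most $r+1$ of the polynomials. So $\psi$ is $(r+1)\tau$-local. Clearly $\psi$ implies $X\neq\emptyset$.

Given $(v,z)$, call $\theta$ \emph{generic} if no $u$ satisfies $r+1$ of the equations $P_j=\theta_j$. A polynomial image of $\R^r$ in $\R^{r+1}$ has dimension at most $r$, so the non-generic $\theta$ form a semialgebraic set with empty interior.

Suppose that $\theta$ is generic and $X\neq\emptyset$. Let $u^*$ be the lexicographic minimum of the compact set $X$, and let $I$ be the set of $j$ with $P_j=\theta_j$ at $u^*$. Then $|I|\le r$, and $X$ agrees with $X_I$ near $u^*$. Hence $u^*\in M_I$, and $\psi$ holds. For generic $\theta$, therefore, $\psi$ is equivalent to $X\ne\emptyset$.

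\smallskip\noindent\textbf{Step 2: removing $R$ and $\theta$.} Write $\Ev\varepsilon$ for ``for all sufficiently small $\varepsilon>0$''. A semialgebraic subset of the line is a finite union of points and intervals. So, on semialgebraic conditions, $\Ev\varepsilon$ commutes with negation, conjunction and disjunction. It therefore preserves $(r+1)\tau$-locality.

Put $R=1/\varepsilon$. Put $\theta_j=-\delta_j$ for the weak inequalities of $\varphi$, and $\theta_j=\varepsilon-\delta_j$ for the strict ones. For fixed $\varepsilon$, the set $X$ grows with $\delta$. If it is empty at $\delta=0$, then by compactness it is empty for all $\delta$ near $0$. It follows that
\begin{equation}\label{eq:event}
\exists u\,\varphi\iff \Ev\varepsilon\,\Ev\delta_1\cdots\Ev\delta_s\ (X\neq\emptyset).
\end{equation}
By induction on $s$, every nonzero polynomial $H(\delta)$ satisfies $\Ev\delta_1\cdots\Ev\delta_s\,(H\neq0)$. Hence $\Ev\delta_1\cdots\Ev\delta_s\,(\theta\text{ is generic})$ holds for all $(v,z,\varepsilon)$. We may thus replace $X\ne\emptyset$ by $\psi$ in Eq.(\ref{eq:event}), which proves the lemma.
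\end{proof}

\subsection{Equilibrium payoffs}
Fix a mechanism of width $d$, and put
\begin{equation}\label{eq:rho}
\rho=\begin{cases}2(d+1)&\text{if the mechanism is sequential,}\\ (d+1)(d+n+1)&\text{otherwise.}\end{cases}
\end{equation}
A subgame may have many equilibria or none, so we keep track of whole sets of payoffs. A \emph{box} $Q\subseteq\R^n$ is a product of closed intervals, possibly unbounded, whose finite endpoints we treat as auxiliary variables. Let $E_t(v,x,Q)$ state that the subgame starting at node $t$, after the announcements $x$, has an SPE with payoff vector in $Q$.

\begin{lemma}\label{lem:spe}
If the subtree at $t$ has length at most $k$, then $E_t$ is $\frac n2\rho^k$-local.
\end{lemma}
\begin{proof}
At a terminal node, the payoffs involve at most $n/2$ worths. It remains to show that $E_t$ is $\rho\tau$-local whenever the conditions at all the children of $t$ are $\tau$-local.

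\smallskip\noindent\textbf{Case 1:} $t$ is a bidding stage with set of movers $J$. Let $F(a,Q)$ state that the subgame after the action profile $a$ has an SPE with payoff vector $y\in Q$. For fixed labels, $F$ is $\tau$-local, since the next node is determined without reference to $v$. With quantifiers ranging over feasible actions, $E_t$ is equivalent to the conjunction of $\forall a\,F(a,\R^n)$ and
\[
\exists(a,z)\ \Bigl[F\bigl(a,\,Q\cap\{y_i\ge z_i\text{ for all }i\in J\}\bigr)\ \wedge\ \bigwedge_{i\in J}\forall a_i'\ F\bigl((a_i',a_{-i}),\{y_i\le z_i\}\bigr)\Bigr].
\]
Indeed, given an SPE, let $a$ be its first action profile and let $z_i$ be its payoff to $i$. Conversely, choose the indicated equilibria after $a$ and after each unilateral deviation, and any equilibria after the other profiles. Deviations of different players lead to different profiles, so these choices are consistent, and they form an SPE.

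Quantifiers over labels are finite Boolean operations, and feasibility does not involve $v$. By Lemma~\ref{lem:local}, the quantifier $\forall a_i'$ multiplies the locality by at most $d+1$, and $\exists(a,z)$ by at most $d+n+1$. The separate condition $\forall a\,F(a,\R^n)$ is $(d+1)\tau$-local.

If there is a single mover $i$, then $E_t$ is equivalent to
\[
\exists z_i\ \Bigl[\exists a\,F\bigl(a,\,Q\cap\{y_i\ge z_i\}\bigr)\ \wedge\ \forall a'\,F\bigl(a',\{y_i\le z_i\}\bigr)\Bigr].
\]
Here the two quantifiers over actions are not nested, so the factor is $2(d+1)$.

\smallskip\noindent\textbf{Case 2:} $t$ is a finite stage with children $t_1,\dots,t_p$, where $p\le d+1$. Then $E_t$ holds exactly when there are $y^1,\dots,y^p\in\R^n$ such that $E_{t_j}(v,x,\{y^j\})$ holds for every $j$, and the finite game with terminal payoffs $y^1,\dots,y^p$ has an SPE with expected payoff in $Q$. The last condition is semialgebraic and does not involve $v$. By Lemma~\ref{lem:local}, the factor is at most $n(d+1)+1\le\rho$.
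\end{proof}

\begin{theorem}\label{thm:lower}
If a mechanism of width $d$ and length $k$ implements a linear rule $Y$ on a full domain, then $K(Y)\le\frac n2\rho^k$, with $\rho$ as in Eq.(\ref{eq:rho}).
\end{theorem}
\begin{proof}
Fix a player $i$. Let $X$ be the set of $(v,z)\in\R^\Con\times\R$ such that some SPE gives $i$ at most $z$. By Lemma~\ref{lem:spe}, $X$ is a Boolean combination of finitely many semialgebraic sets $X_j$, each involving at most $\frac n2\rho^k$ coordinates of $v$.

Let $U$ be an open ball in the domain. Over $U$, the set $X$ is given by $z\ge Y_i(v)$. Hence the graph of $Y_i$ over $U$ lies in the boundary $\partial X\subseteq\bigcup_j\partial X_j$. The finitely many relatively closed sets $\{v\in U:(v,Y_i(v))\in\partial X_j\}$ cover $U$, so one of them contains an open ball $U'$. Fix the corresponding $j$.

Suppose that $\eta_{i,S}\ne0$ and that $X_j$ does not involve $v(S)$. Then $\partial X_j$ is invariant under translation in the coordinate $v(S)$. This direction is transversal to the graph of $Y_i$, so the translates of the graph over $U'$ fill an open set. This is impossible, because $\partial X_j$ has empty interior. Thus $X_j$ involves every $v(S)$ with $\eta_{i,S}\ne0$.
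\end{proof}

\section{Two short mechanisms}
In this section $Y$ is any efficient linear rule, and $K=K(Y)$. Definition~\ref{def:mech} allows payments to depend on realized worths and to be unbalanced, but our mechanisms need neither freedom. The worth of the operating network goes to one designated player, and all other payments are transfers between players that are fixed by their actions. The planner never observes a worth.

\subsection{An averaging formula}
Let $B\ge2$ and $B^p\ge K$. By listing the nonzero terms of $Y_j$ and padding with zeros, we can write
\begin{equation}\label{eq:avg}
Y_j(v)=B^{-p}\sum_{\alpha\in\{1,\dots,B\}^p}\gamma_{j,\alpha}\,v(S_{j,\alpha}),
\end{equation}
where $\gamma_{j,\alpha}\in\R$ and $S_{j,\alpha}\in\Con$ do not depend on $v$.

Two players with opposite interests can compute such an average. In \emph{pricing round} $q$, one of them posts a vector $\pi^q\in\R^B$ with sum zero, which takes $B-1$ numbers. The other then picks $\alpha_q\in\{1,\dots,B\}$. This is one round of Price and Choose \cite{EN}.

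\begin{lemma}\label{lem:price}
Consider the zero-sum game of $p$ pricing rounds in which the maximizer receives $\sum_q\pi^q_{\alpha_q}+f(\alpha)$. Whoever posts in each round, optimal moves exist at every position, and the value is the average of $f$.
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_B$ be the continuation values in a round, and let $\bar V$ be their mean. The numbers $\pi_b+V_b$ always have mean $\bar V$, and they all equal $\bar V$ when $\pi_b=\bar V-V_b$. Hence
\[
\min_\pi\max_b\,(\pi_b+V_b)=\max_\pi\min_b\,(\pi_b+V_b)=\bar V .
\]
The lemma follows by backward induction.
\end{proof}

\subsection{The sequential process}
Take $B=d+1$ and $p=\lceil\log K/\log B\rceil$ in Eq.(\ref{eq:avg}). To \emph{settle at $y$} means that $g$ operates, and that player 1 collects its worth and pays $y_i$ to each $i\neq1$.
\begin{enumerate}
\item[\textbf{Step 1.}] Player 1 announces offers $y_i\in\R$ for all $i\ne1$. This takes $\lceil(n-1)/d\rceil$ stages.
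\item[\textbf{Step 2.}] Player 2 either accepts, in which case the players settle at $y$, or objects to the offer made to some $j\neq1$. After an objection, players 1 and 2 play $p$ pricing rounds. Player 2 posts $\pi^1$ in the move in which she objects, and whoever picks $\alpha_q$ with $q<p$ posts $\pi^{q+1}$ in the same move. The step takes $p+1$ stages. Put
\[
S=S_{j,\alpha},\qquad Z(r)=\sum_q\pi^q_{\alpha_q}+\gamma_{j,\alpha}\,r-y_j .
\]
\item[\textbf{Step 3.}] Player 3 announces an appraisal $r\in\R$.
\item[\textbf{Step 4.}] Player 2 announces $r'\in\R$. If $r'=r$, the players settle at $y$, player 1 pays a further $nZ(r)$ to player 2, and the game ends.
\item[\textbf{Step 5.}] If $r'\ne r$, the same payments are made, but $S$ operates in place of $g$. Player 3 pays a fine of $1$ to player 1, and decides whether to buy the worth of $S$ from player 1 at the price $r'$. Player 1 also pays player 2 a bonus, which is $r'-r$ if player 3 buys and $r-r'$ if she does not.
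\end{enumerate}

\begin{theorem}\label{thm:seq}
For every $d\ge1$ and every efficient linear rule $Y$, this sequential mechanism of width $d$ implements $Y$ on $\R^\Con$. Its length is
\[
\Bigl\lceil\frac{n-1}{d}\Bigr\rceil+\Bigl\lceil\frac{\log K}{\log(d+1)}\Bigr\rceil+4 .
\]
\end{theorem}
\begin{proof}
The width and the length are clear. We solve the game backwards.

\smallskip\noindent\textbf{Claim 1.} \textit{Every subgame starting at Step 3 has an SPE, and $r=r'=v(S)$ in each of them.}

At Step 5, player 3 buys if $r'<v(S)$ and declines if $r'>v(S)$. The bonus is therefore $r'-r$ for $r'<v(S)$ and $r-r'$ for $r'>v(S)$, where we count it as zero if $r'=r$. In both cases it is less than $|v(S)-r|$, and it tends to $|v(S)-r|$ as $r'$ approaches $v(S)$ from a suitable side.

So the only possible best reply of player 2 is $r'=v(S)$. It is indeed a best reply if player 3, when indifferent, buys exactly when $r'>r$. Thus in every SPE player 2 answers every $r$ with $v(S)$. Player 3 then gets $y_3$ if $r=v(S)$, and $y_3-1$ otherwise. This proves the claim.

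\smallskip\noindent\textbf{Claim 2.} \textit{After offers $y$, let $\Delta=\max\{0,\max_{j\neq1}(Y_j(v)-y_j)\}$. The subgame has an SPE. In each of them the players settle at $y$, and player 1 pays a further $n\Delta$ to player 2.}

By Claim 1, the pricing rounds form a zero-sum game between players 1 and 2 over the transfer $nZ(v(S))$. By Lemma~\ref{lem:price} and Eq.(\ref{eq:avg}), an objection about $j$ is worth $n(Y_j(v)-y_j)$ to player 2. Acceptance is worth $0$. She chooses the best of these options.

\smallskip\noindent\textbf{Claim 3.} \textit{The only optimal offers are $y_i=Y_i(v)$ for all $i\ne1$.}

By Claim 2 and efficiency, player 1 gets
\[
Y_1(v)+\sum_{i\ne1}\bigl(Y_i(v)-y_i\bigr)-n\Delta .
\]
If $\Delta>0$, this is at most $Y_1(v)-\Delta$. If $\Delta=0$, it is at most $Y_1(v)$, with equality exactly at the stated offers. This payoff is continuous, piecewise linear and bounded above. So, when Step 1 takes several stages, an optimal completion exists after any initial offers.

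\smallskip Hence an SPE exists, and every SPE yields $Y(v)$.
\end{proof}

\subsection{The simultaneous process}
Theorem~\ref{thm:lower} allows a factor of about $d^2$ for a stage with simultaneous moves, against about $d$ for a sequential one. The next mechanism shows that this difference is real. It serves only to prove sharpness: it relies on an indifferent player and on a device like the integer game of \cite{Maskin}.

Let $d\ge n$ and $B=\lfloor d/2\rfloor+1$. Let $p\ge1$ be least with $B^{2p}\ge K$, and use Eq.(\ref{eq:avg}) with $2p$ in place of $p$.
\begin{enumerate}
\item[\textbf{Step 1.}] Three players move simultaneously. Player 4 announces $y_i$ for all $i\notin\{1,4\}$. Player 3 announces $y_4$ and a number $\mu$. Player 2 either accepts, or objects by naming some $j\ne1$ and a sign $\sigma\in\{1,-1\}$. If she accepts, the players settle at $y$.
\item[\textbf{Step 2.}] After an objection, $2p$ pricing rounds are played in $p+1$ stages. In the $q$-th stage, for $q\le p$, player 4 picks $\alpha_{2q-2}$ (if $q>1$) and posts $\pi^{2q-1}$. Simultaneously, player 2 picks $\alpha_{2q-1}$ and posts $\pi^{2q}$. In the last stage, player 4 picks $\alpha_{2p}$. Put
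\[
S=S_{j,\alpha},\qquad Z(r)=\sum_{q=1}^{2p}\pi^q_{\alpha_q}+\sigma(\gamma_{j,\alpha}\,r-y_j).
\]
\item[\textbf{Step 3.}] The network $S$ operates, and player 1 holds its worth. If $Z$ is constant, the objection is upheld exactly when $Z>0$. Otherwise player 3 may buy the worth of $S$ at the price $r$ with $Z(r)=0$. The objection is then upheld exactly when she buys and $Z$ is increasing, or she declines and $Z$ is decreasing. Player 1 pays player 2 the amount $y_2+1$ if the objection is upheld, and $y_2-1$ if not. She pays $\mu$ to player 3 and nothing to the others.
\end{enumerate}

\begin{theorem}\label{thm:sim}
For every $d\ge n$ and every efficient linear rule $Y$, this mechanism of width $d$ implements $Y$ on $\R^\Con$. Its length is at most $\log K/(2\log(d+1)-2)+4$.
\end{theorem}
\begin{proof}
Step 1 uses $n\le d$ numbers, and each later stage uses at most $2(B-1)\le d$. The length is $p+3$, and $B\ge(d+1)/2$ gives the stated bound.

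When player 3 acts optimally at Step 3, the objection is upheld if $Z(v(S))>0$ and dismissed if $Z(v(S))<0$. If $Z(v(S))=0$, dismissal is consistent with optimal play.

Step 2 is the game of Lemma~\ref{lem:price} with payoff $Z(v(S))$, maximizer 2 and value $\sigma(Y_j(v)-y_j)$, except that player 2 does not see the current move of player 4. The pure strategies of player 4 are the same in the two games. Against a given pure strategy, player 2 can compute the move that she does not see. So she can bring about the same plays in both games.

Consider any SPE. Player 2 does not object in it. If she did, player 3 could secure any payoff by raising $\mu$ and declining to buy. Suppose that $y_j\ne Y_j(v)$ for some $j\neq1$. Then player 2 can object with $\sigma(Y_j(v)-y_j)>0$ and reach $Z(v(S))>0$ against the strategy of player 4. This gives her $y_2+1>y_2$, a contradiction. Hence the players settle at $Y(v)$, and player 1 gets $Y_1(v)$ by efficiency.

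It remains to construct an SPE. Let player 3 act optimally at Step 3 and break ties towards dismissal. After any objection, let player 4 follow an optimal strategy of the minimizer. This is a best reply, since her payoff is then always $0$. Let player 2 choose best replies in Step 2 by backward induction. They exist, since her payoff takes only two values.

At Step 1, let $y_i=Y_i(v)$ for all $i\ne 1$, let $\mu=0$, and let player 2 accept. Players 3 and 4 cannot change their own payoffs. An objection leads to $Z(v(S))\le0$ and gives player 2 only $y_2-1$. So this is an SPE.
\end{proof}

\section{The number of stages}
Given a rule and a full domain, let $k^*(d)$ be the least length of a mechanism of width $d$ that implements the rule on that domain. Let $k^{\mathrm{seq}}(d)$ be the least length of a sequential one.

\begin{theorem}\label{thm:main}
Let $g$ be connected with $n\ge4$ players, let the weights be positive, and let the domain be full.
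\begin{enumerate}
\item[(a)] Let $d\ge n$ and $L=\log(d+1)$. For the weighted position value,
\[
\frac{\log c}{L+1}-4\le k^{\mathrm{seq}}(d)\le\frac{\log c}{L}+6,
\qquad
\frac{\log c}{2L+1}-2\le k^*(d)\le\frac{\log c}{2L-2}+4 .
\]
For the Myerson value, the same bounds hold with $c'$ in place of $c$.
\item[(b)] For the weighted position value, $\frac m4-\log n\le k^{\mathrm{seq}}(1)\le2m+4$. For the Myerson value, $\frac n2-1\le k^{\mathrm{seq}}(1)\le2n+3$.
\end{enumerate}
\end{theorem}
\begin{proof}
All the upper bounds follow from Theorems~\ref{thm:seq} and~\ref{thm:sim}, since $K(Y^w)\le c\le2^m$, $K(Y^M)\le c'\le2^n$ and $n-1\le m$. By Lemma~\ref{lem:count} and Theorem~\ref{thm:lower}, a mechanism of length $k$ for $Y^w$ satisfies
\begin{equation}\label{eq:trade}
k\log\rho\ \ge\ \log c+2-4\log n .
\end{equation}
The same holds for $Y^M$ with $c'$ in place of $c$.

(a) We have $\log n\le L$. Moreover $\log\rho=L+1$ for sequential mechanisms, and $\log\rho\le2L+1$ for all mechanisms. Substituting in Eq.(\ref{eq:trade}) gives the lower bounds.

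(b) Under either rule, the unanimity game of a link gives positive payoffs to its two endpoints and zero to the other players. For the links of a spanning tree, these $n-1$ payoff vectors are linearly independent. So the rule maps an open ball of games onto a set of dimension at least $n-1$.

In a sequential mechanism of width $1$ and length $k$, each of the finitely many terminal nodes gives payoffs that are a semialgebraic function of at most $k+n/2$ real numbers. Hence $k+n/2\ge n-1$, that is, $2k\ge n-2$. This is the bound for $Y^M$.

Every subnetwork that contains a fixed spanning tree is connected, so $\log c\ge m-n+1$. With $\rho=4$, Eq.(\ref{eq:trade}) gives $2k\ge m-n+3-4\log n$ for $Y^w$. Adding $2k\ge n-2$ gives $4k\ge m-4\log n$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that no player has exactly two links, and that $n\le d\le n^{a}$ for a fixed $a$. Then $k^*(d)$ and $k^{\mathrm{seq}}(d)$ are $\Theta(m/\log n)$ for the weighted position value.
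\item[(b)] Let $g$ be complete and $d=n(n-1)$. Then $k^*(d)$ is $(1+o(1))\,n^2/(8\log n)$ for the weighted position value, and $(1+o(1))\,n/(4\log n)$ for the Myerson value.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $n'$ be the number of players with at least three links, so that $3n'\le2m$. These players form a connected coalition that meets every link. Fix a tree of $n'-1$ links that spans them. Every nonempty subnetwork containing this tree is connected. Hence $2^m\ge c\ge2^{m-n'+1}-1\ge2^{m/3}$, and Theorem~\ref{thm:main}(a) applies.

(b) Here $\log c=(1+o(1))\,n^2/2$, $c'=2^n-n-1$ and $L=(2+o(1))\log n$.
\end{proof}

\noindent On the complete network, the games $T\mapsto v(g|_T)$ range over all zero-normalized TU games. So the second lower bound in (b) also applies to the Shapley value. The number of stages in the mechanism of \cite{PW} is therefore optimal for its width up to a factor of order $\log n$.

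Some regularity is needed with real messages, since a single real number can encode a whole game. With finite messages, a lower bound of the same order holds on the complete network without any regularity. We use the translation of quantifiers into circuits from \cite{FSS}, together with H\aa stad's theorem \cite{Hastad}. That theorem gives an absolute constant $\kappa_0>0$ such that a circuit of depth $e\ge2$, with AND and OR gates of unbounded fan-in and literals as inputs, needs at least $2^{\kappa_0M^{1/(e-1)}}$ gates to compute the parity of $M\ge2$ bits.

\begin{theorem}\label{thm:bits}
Let $g$ be complete with $n\ge4$ players, and let the weights be positive. Consider a mechanism of length $k$ whose stages are bidding stages with no real numbers and at most $2^b$ label profiles, where $b\ge1$. Its terminal payoffs may be arbitrary functions of the worths of the operating components. If it implements $Y^w$ on the monotonic games with worths in $\{0,1,\dots,m\}$, then $k\ge\kappa\,n^2/\log(bn)$, where $\kappa>0$ is an absolute constant.
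\end{theorem}
\begin{proof}
Let $m'=\binom{n-1}2$. Let $\mathcal F$ consist of the networks that contain all links of player 1 and exactly $\lfloor m'/2\rfloor$ other links. Then $M=|\mathcal F|$ satisfies $M\ge3$ and $\log M=\Omega(n^2)$.

For $\xi\in\{0,1\}^{\mathcal F}$, put $v_\xi(h)=|h|+\xi_h$ for $h\in\mathcal F$, and $v_\xi(h)=|h|$ otherwise. The members of $\mathcal F$ are connected and contain every player, so $v_\xi$ is component additive, and it lies in the domain. By Eq.(\ref{eq:coef}), $\eta_{1,S}$ is the same positive number for all $S\in\mathcal F$. Hence $Y_1^w(v_\xi)$ determines the parity of $\xi$.

We may assume that each label profile $a$ at a node $t$ leads to its own child $t_a$. The payoffs at a terminal node depend on at most one bit of $\xi$. So $k\ge1$, and the set $P$ of all possible payoff vectors has at most $2^{bk+1}$ elements.

For $y\in P$, let $G(t,y)$ state that $y$ is an SPE payoff vector at $t$. At a terminal node, this is a constant or a literal. At the other nodes, since every subgame has an SPE,
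\[
G(t,y)=\bigvee_a\Bigl[G(t_a,y)\wedge\bigwedge_{i,\,a_i'}\ \bigvee_{y'\in P:\,y_i'\le y_i}G\bigl(t_{(a_i',a_{-i})},y'\bigr)\Bigr].
\]
A final disjunction at the root, over the $y$ that indicate odd parity, gives a parity circuit of depth at most $3k+1$ with $n2^{O(bk)}$ gates. H\aa stad's theorem yields $M^{1/(3k)}=O(bk+\log n)$. If $k\le n^2$, taking logarithms gives $n^2=O(k\log(bn))$. If $k>n^2$, there is nothing to prove.
\end{proof}

\section{Conclusions}
For the mechanisms of Definition~\ref{def:mech} with width $d\ge n$, the length needed to implement the weighted position value is governed by the number of connected subnetworks. Changing the positive weights does not alter the bounds, and neither does restricting attention to monotonic games or to any other full domain. The Myerson value is governed in the same way by the number of connected coalitions, which is far smaller on dense networks.

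The lower bounds concern exact implementation in pure strategies with a finite horizon, and they count the size of a lottery as width. The last convention matters. If the pricing rounds of section 4.2 are replaced by one uniform draw of $\alpha$, then six stages suffice for $d\ge n$, but that lottery has at least $K$ outcomes. We have not determined the length needed for approximate implementation with short finite messages, or for mechanisms in which players deal only with their neighbours.

\end{document}
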